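# Tight Bounds on the Length of Marginal Factorizations of Sparse Positive Bayesian Networks

Claude

*Autonomous unpublished manuscript*

Wu and Wong characterized an equivalence class of directed acyclic graphs (DAGs) by a single ratio of marginals, the intrinsic factorization. For a DAG with $n$ nodes and bounded in-degree, this ratio contains $\Theta(n)$ marginals. In this article, we ask how few distinct marginals, of any size, can characterize the same strictly positive distributions over all finite domains. The answer depends on the v-depth $h$, which is one plus the largest number of v-structure edges on a directed path. For every DAG of bounded degree, the minimum is $\Theta(h+\log n)$, so the intrinsic factorization can be exponentially longer than necessary. If only the in-degree is bounded, by a constant $k\ge2$, the worst case is $\Theta(h\log(2n/h))$. For each $n\ge5$, we also give a DAG whose intrinsic factorization has $2n-2$ marginals and cannot be shortened at all. The lower bounds allow arbitrary real exponents.

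## 1. INTRODUCTION

A Bayesian network expresses a joint probability distribution (jpd) as a product of conditional distributions, one for each node of a directed acyclic graph (DAG). Wu and Wong (Ref. 1) wrote each conditional as a ratio of two marginals and canceled the common factors. They showed that the resulting *intrinsic factorization* characterizes the equivalence class of the DAG, and they used its number of denominators as a measure of problem size.

The intrinsic factorization is canonical, but other products of marginals can describe the same distributions. In this article, we study the shortest one. Let $L(\mathcal D)$ be the least number of distinct marginals in a product formula whose strictly positive solutions, over all finite domains, are exactly the strictly positive jpds that factorize according to $\mathcal D$. Let $n$ be the number of nodes, and let $h$ be the v-depth (Definition 2). We prove three results.

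1. For **every** DAG of bounded degree, $L(\mathcal D)=\Theta(h+\log n)$.
2. For fixed $k\ge2$ and all $1\le h\le n$, the largest value of $L(\mathcal D)$ over DAGs of in-degree at most $k$ and v-depth at most $h$ is $\Theta(h\log(2n/h))$.
3. For $n\ge5$, the largest value over all DAGs is exactly $2n-2$, and it is attained with in-degree two.

The main result is the lower bound in the second statement. With bounded degree, one logarithmic family of marginals serves all depths of the network at once. We use expander graphs to build networks of in-degree two in which such sharing saves at most a constant factor. The first two results also determine, up to constants, the least number of conditional independence statements that define these models among positive distributions.

Section 2 fixes the notation. Section 3 reviews earlier work and constructs short factorizations. Section 4 gives lower bounds that apply to every DAG, and Section 5 proves the main lower bound. Section 6 concludes.

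## 2. BACKGROUND

Let $\mathcal D$ be a DAG on a set $U$ of $n\ge2$ variables. We write $AB$ for $A\cup B$, $pa(x)$ for the parents of $x$, and $de(x)$ for the descendants of $x$, including $x$ itself. The *degree* of a node counts its parents and its children. A jpd $p$ *factorizes* according to $\mathcal D$ if $p(U)=\prod_x p(x\mid pa(x))$. It is *positive* if every configuration has positive probability. Logarithms are to base 2.

**Definition 1.** A *marginal factorization* is a formula

$$p(U)=\prod_{\emptyset\ne S\subseteq U}p(S)^{c(S)}\tag{1}$$

with real exponents $c(S)$. Its *length* is the number of sets $S$ with $c(S)\ne0$. It *characterizes* $\mathcal D$ if, for every choice of finite domains, a positive jpd satisfies Equation 1 at all configurations exactly when it factorizes according to $\mathcal D$. The least length of such a formula is denoted $L(\mathcal D)$.

The intrinsic factorization is obtained by canceling common factors in $\prod_x p(x,pa(x))/p(pa(x))$, and it characterizes $\mathcal D$. Its length is at most $2n-2$, because the denominators of the first two nodes in a topological order are trivial or cancel. If the in-degree is at most $k$, its length is at least $n/(k+1)$, because every variable survives in some numerator.

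A *v-structure* is a triple $(a,v,b)$ in which $a$ and $b$ are nonadjacent parents of $v$. We call $\langle a,v\rangle$ and $\langle b,v\rangle$ *v-edges*. These edges are compelled, that is, common to all equivalent DAGs.

**Definition 2.** The *level* of a node is one plus the largest number of v-edges on a directed path ending at that node. The *v-depth* of $\mathcal D$ is the largest level.

For instance, a Markov chain or a naive Bayes network has v-depth 1, whatever its size.

The *moral graph* of a DAG is obtained by joining every two nodes that have a common child and dropping all directions. A marginal $p(V)$ is *Markov* to an undirected graph on $V$ if $A\perp B\mid C$ holds whenever $C$ separates $A$ from $B$. We use the following standard facts (Refs. 2 and 3).

* **(F1)** If $p(V)$ is positive and $a\perp b\mid V-ab$ for all nonadjacent nodes $a,b$ of an undirected graph on $V$, then $p(V)$ is Markov to that graph.
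* **(F2)** If $p$ factorizes according to $\mathcal D$ and $V$ is closed under taking parents, then $p(V)$ is Markov to the moral graph of the DAG induced on $V$.
* **(F3)** The conditional mutual information $I(A;B\mid C)$ is nonnegative, and it is zero exactly when $A\perp B\mid C$.

## 3. SHORT MARGINAL FACTORIZATIONS

### 3.1. Earlier Descriptions of a DAG Model

The ratio of marginals determined by a DAG also appears in the work of Studený (Ref. 4). Its exponents are encoded by his *standard imset*, which has the smallest degree among the combinatorial imsets representing the same independences (Ref. 5). The degree counts elementary independence statements. In this sense the standard imset is regarded as the simplest representation of a DAG (Ref. 6).

Kashimura and Takemura (Ref. 7) considered the number of nonzero entries of an imset. They noted that it is linear for the standard imset of a DAG, and they asked whether their imsets for undirected and chain graphs could be made sparser. Definition 1 differs from imset equivalence in that it concerns positive distributions only. Remark 2 shows that this difference matters.

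A DAG model can also be defined by at most $n-1$ independence statements, the causal input list of Verma and Pearl (Ref. 8). Bolt and van der Gaag (Ref. 9) bounded the size of bases consisting of elementary statements. We know of no earlier determination of $L(\mathcal D)$ for the classes considered here.

Our upper bounds use two known devices. One is the combination of several independences into one product formula, which underlies the theory of imsets (Ref. 5). The other is the random covering of the nonedges of a sparse graph, as in Alon (Ref. 10). A layering by ancestral sets similar to ours was used for structure learning in Ref. 11.

### 3.2. The Upper Bounds

We start with an example.

**Example 1.** Take a naive Bayes network with class variable $y$ and features $Y\cup\{z\}$, where $|Y|=2^r$. Number the members of $Y$ in binary, and split $Y$ into $Y_j^0$ and $Y_j^1$ according to the $j$th digit. Any two members of $Y$ differ in some digit. By (F1), the $r$ statements $Y_j^0\perp Y_j^1\mid y$ therefore make the members of $Y$ independent given $y$. Lemma 1 below then shows that the network is characterized by

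$$p(U)=\frac{p(yz)\prod_{j=1}^r p(yY_j^0)\,p(yY_j^1)}{p(yY)^{r-1}\,p(y)^{r+1}}.$$

For $r=10$, this formula has length 23, whereas the intrinsic factorization has length 1026.

Call a list of independence statements a *basis* for a DAG if a positive jpd satisfies the list exactly when it factorizes according to the DAG.

**Lemma 1.** Let $z$ be a node without children. If $\mathcal D-z$ has a basis of $r$ statements, then $\mathcal D$ is characterized by a ratio of at most $4r+3$ marginals, counted with multiplicity.

*Proof.* Let the statements be $A_j\perp B_j\mid C_j$, and consider

$$p(U)=\frac{p(z,pa(z))\,p(U-z)}{p(pa(z))}\prod_{j=1}^r\frac{p(A_jC_j)\,p(B_jC_j)}{p(A_jB_jC_j)\,p(C_j)}.\tag{2}$$

If $p$ factorizes, each of the last $r$ fractions equals 1 and Equation 2 holds. Conversely, taking expected logarithms in Equation 2 gives

$$I\big(z;\,U-z-pa(z)\mid pa(z)\big)+\sum_j I(A_j;B_j\mid C_j)=0.$$

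By (F3), every term vanishes. Hence $p(U-z)$ factorizes according to $\mathcal D-z$, and $p(z\mid U-z)=p(z\mid pa(z))$. ∎

Let $V_i$ be the set of nodes of level $i$, and let $U_i=V_1\cup\dots\cup V_i$, with $U_0=\emptyset$. The set $U_i$ is closed under taking parents. Let $M_i$ be the moral graph of the DAG induced on $U_i$. An edge added in forming $M_i$ joins the tails of two v-edges, so both of its ends lie in $U_{i-1}$. Thus the neighbors in $M_i$ of a node of $V_i$ are just its parents and its children in $U_i$.

**Lemma 2.** Let $G$ be obtained from $M_i$ by adding any set of edges inside $U_{i-1}$. If a positive $p(U_i)$ is Markov to $G$, then

$$p(U_i)=p(U_{i-1})\prod_{b\in V_i}p(b\mid pa(b)),$$

and $p(U_{i-1})$ is Markov to the induced subgraph $G[U_{i-1}]$.

*Proof.* Remove the nodes of $V_i$ in reverse topological order. When $b$ is removed, its remaining neighbors are exactly $pa(b)$. Its conditional distribution given the remaining nodes is therefore $p(b\mid pa(b))$. Since $pa(b)$ is a clique, every path through $b$ can be shortened to avoid $b$. Hence the marginal without $b$ is Markov to the graph without $b$, and we can continue. ∎

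A *cut* of a graph is a pair $(A,B)$ of disjoint sets of nodes with no edge between them. It *covers* the pairs $\{a,b\}$ with $a\in A$ and $b\in B$. With a cut of $M_i$ we associate the statement $A\perp B\mid U_i-AB$. By (F2), this statement holds whenever $p$ factorizes. It implies $a\perp b\mid U_i-ab$ for every covered pair.

**Lemma 3.** Let $P$ and $Q$ be sets of nodes of a graph, and suppose that each node of $Q$ has at most $q$ neighbors in $P$. Then $O\big((q+1)\log(2+|P||Q|)\big)$ cuts cover all pairs of distinct nonadjacent nodes $a\in P$, $b\in Q$.

*Proof.* Put each node of $P$ into $A$ independently with probability $1/(q+2)$. Let $B$ consist of the nodes of $Q-A$ that have no neighbor in $A$. A given pair is covered with probability at least

$$\frac1{q+2}\Big(1-\frac1{q+2}\Big)^{q+1}\ge\frac1{e(q+2)}.$$

Independent repetition and the union bound finish the proof. ∎

**Theorem 1.** Let $\mathcal D$ have $n$ nodes and v-depth at most $h$, where $h\le n$.

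(a) If its in-degree is at most $k$, where $k\ge1$, then $L(\mathcal D)=O\big(kh\log(2kn/h)\big)$.

(b) If its degree is at most $\Delta$, where $\Delta\ge1$, then $L(\mathcal D)=O(\Delta^2\log n+\Delta^4h)$.

The bounds are attained with integer exponents, and $\mathcal D$ has bases of these sizes.

*Proof.* Deleting a node increases neither the degrees nor the v-depth. By Lemma 1, it suffices to construct the bases.

(a) Let $n_i=|V_i|$, and let $P_i$ be the set of nodes of $U_{i-1}$ with a child in $V_i$, so that $|P_i|\le kn_i$. We cover all nonadjacent pairs of $M_i$ that meet $V_i$. The single cut $(U_{i-1}-P_i,\,V_i)$ covers those with an end in $U_{i-1}-P_i$. Lemma 3, with $q=k$, covers those with an end in $P_i$.

It remains to cover the pairs inside $V_i$. Any two parents in $V_i$ of a node of $V_i$ are adjacent. Hence $M_i[V_i]$ is chordal, and its cliques have at most $k+1$ nodes. Every chordal graph on $N$ nodes has a clique whose removal leaves components of at most $N/2$ nodes (Ref. 12). Group these components into two parts of at most $2N/3$ nodes each. Use one cut to separate the parts, and one cut for each node of the clique to separate it from its nonneighbors. Then recurse on the two parts. No edge joins the parts, so their $j$th cuts $(A,B)$ and $(A',B')$ merge into one cut $(AA',BB')$. This uses $O(k\log(n_i+1))$ cuts.

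By concavity, the total number of cuts over all levels is

$$O\Big(k\sum_{i=1}^h\log\big(2k(n_i+1)\big)\Big)=O\big(kh\log(2kn/h)\big).$$

Suppose that a positive $p$ satisfies the associated statements. By (F1), $p(U_i)$ is Markov to the graph obtained from $M_i$ by making $U_{i-1}$ complete. Applying Lemma 2 at every level shows that $p$ factorizes.

(b) The graph $M_h$ contains every $M_i$ and has degree at most $\Delta^2$. By Lemma 3, $O(\Delta^2\log n)$ cuts of $M_h$ cover all its nonadjacent pairs.

For $i<h$, let $E_i$ be the set of edges of $M_{i+1}[U_i]$ that are absent from $M_i$. A greedy coloring partitions $E_i$ into at most $2\Delta^4$ induced matchings of $M_h$. For each matching, put one end of every edge into $A$ and the other into $B$. The only edges of $M_h$ between $A$ and $B$ are those of the matching, so $(A,B)$ is a cut of $M_i$.

Suppose that a positive $p$ satisfies the statements of all these cuts. By (F1), it is Markov to $M_h$. If $p(U_{i+1})$ is Markov to $M_{i+1}$, then $p(U_i)$ is Markov to $M_{i+1}[U_i]$ by Lemma 2. The cuts covering $E_i$ supply the remaining pairwise statements of $M_i$, so $p(U_i)$ is Markov to $M_i$ by (F1). This holds for all $i$ by downward induction, and Lemma 2 shows that $p$ factorizes. ∎

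**Remark 1.** These factorizations contain marginals on large sets. The length counts marginals, or equivalently entropy terms. It does not measure the size of probability tables.

## 4. LOWER BOUNDS FOR EVERY DAG

A marginal factorization need not be assembled from independence statements, and its factors may cancel in unexpected ways. We therefore work directly with its exponents.

### 4.1. Null Functions

Fix a formula that characterizes $\mathcal D$. Put $u(U)=1-c(U)$ and $u(S)=-c(S)$ for the other nonempty sets, and choose $u(\emptyset)$ so that $\sum_Su(S)=0$. Equation 1 becomes $\prod_Sp(S)^{u(S)}=1$. Let

$$\mathcal F=\{S: u(S)\ne0\}.$$

Every member of $\mathcal F$ other than $\emptyset$ and $U$ counts toward the length.

Call a real function $f$ on the subsets of $U$ *null* if $\sum_Su(S)f(S)=0$. The null functions form a vector space that contains the constants. A function that is not null must be nonzero on some member of $\mathcal F$.

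If $p$ factorizes according to $\mathcal D$, then its entropy function $S\mapsto H(S)$ is null. For positive $p$, this follows by taking expected logarithms. For other $p$, it follows by continuity, after mixing each conditional distribution with a small uniform component.

For a node $x$, define the indicator functions

$$\xi_x(S)=[x\notin S],\qquad \eta_x(S)=[S\cap de(x)\ne\emptyset].$$

For sets of nodes, write $\xi_W=\prod_{x\in W}\xi_x$ and $\eta_R=\prod_{x\in R}\eta_x$.

**Lemma 4.** The functions $\xi_x$ and $\eta_x$ are null. If $a$ and $b$ are distinct and nonadjacent, then $\xi_a\xi_b$ is not null.

*Proof.* If $x$ is a fair bit and all other variables are constant, then $H=1-\xi_x$. If the bit is also copied to all descendants of $x$, then $H=\eta_x$. Both jpds factorize.

Now let all variables be fair bits, independent except that $a$ and $b$ agree with probability $3/4$. Then $p(S)=2^{-|S|}\gamma^{[a,b\in S]}$, where $\gamma$ is $3/2$ or $1/2$ according to the configuration. The function $|S|=\sum_x(1-\xi_x)$ is null. If $\xi_a\xi_b$ were null, then $(1-\xi_a)(1-\xi_b)$ would be null, and $p$ would satisfy Equation 1. But $p$ is positive and does not factorize, since the later of $a$ and $b$ in a topological order depends on a predecessor that is not its parent. ∎

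In particular, $\sum_{S\ni x}c(S)=1$ for each $x$, so every variable occurs on the right side of Equation 1.

**Lemma 5.** Let $W\ne\emptyset$ and $R$ be sets of nodes such that:

(i) no node of $W$ is a descendant of a node of $R$;

(ii) every node of $R$ has one or two parents in $W$;

(iii) $W$ is connected when each node of $R$ with two parents in $W$ is regarded as an edge between them.

Then $\xi_W\eta_R$ is null.

*Proof.* We use induction on $|W|+|R|$. Choose a spanning tree $R_0\subseteq R$ of $W$, and for each $r\in R-R_0$ choose a parent $\pi(r)\in W$. Take independent fair bits $z_x$ for $x\in W$. For $r\in R_0$, let $y_r$ be the sum modulo 2 of the bits of its two parents in $W$. For $r\in R-R_0$, let $y_r=z_{\pi(r)}$.

Give each $x\in W$ the value $z_x$. Give every other node $v$ the tuple of all $y_r$ with $v\in de(r)$. By (i), every node outside $W$ is a function of its parents. The nodes of $W$ ignore their parents. Hence this jpd factorizes.

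Observing $S$ reveals $z_x$ for $x\in S\cap W$, and it reveals $y_r$ whenever $\eta_r(S)=1$. Delete from the tree the edges $r$ with $\eta_r(S)=0$. In each remaining component, the bits are known up to a common flip. Thus $|W|-H(S)$ is the number of components in which no bit is revealed directly.

For the node set $C$ of a subtree, let $R_0(C)$ be its set of edges. Let $\partial C$ consist of the tree edges with exactly one end in $C$, together with the $r\in R-R_0$ such that $\pi(r)\in C$. Summing over the nonempty subtrees, we obtain

$$|W|-H=\sum_C\xi_C\,\eta_{R_0(C)}\prod_{r\in\partial C}(1-\eta_r).$$

The left side is null. Expanding the right side gives terms $\pm\xi_C\eta_{R'}$ with $R_0(C)\subseteq R'\subseteq R_0(C)\cup\partial C$, and each pair $(C,R')$ satisfies (i)–(iii). The pair $(W,R)$ occurs exactly once. All other terms are null by induction, so $\xi_W\eta_R$ is null. ∎

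### 4.2. The Number of Nodes and the V-Depth

**Theorem 2.** If $\mathcal D$ has $n$ nodes, in-degree at most $k$, and v-depth $h$, then $L(\mathcal D)\ge\log\big(n/(k+1)\big)$. If $h\ge2$, then also $L(\mathcal D)\ge2h$.

*Proof.* For nonadjacent $a$ and $b$, the function $\xi_a(1-\xi_b)$ is not null by Lemma 4. Hence some set in the formula contains $b$ but not $a$. Nodes that belong to exactly the same sets of the formula therefore form a clique, which has at most $k+1$ nodes. This proves the first bound.

Let $(a,v,b)$ be a v-structure, and put $\theta=1-\eta_v$. By Lemmas 4 and 5, the functions $\theta$, $\xi_a\theta$, and $\xi_b\theta$ are null, but $\xi_a\xi_b\theta$ is not. Consequently, none of the functions

$$(1-\xi_a)(1-\xi_b)\theta,\qquad(1-\xi_a)\xi_b\theta,\qquad\xi_a(1-\xi_b)\theta\tag{3}$$

is null. Thus $\mathcal F$ contains three sets that avoid $de(v)$ and meet $\{a,b\}$ in $\{a,b\}$, $\{a\}$, and $\{b\}$, respectively.

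Take a directed path whose v-edges are, in order, $\langle a_j,v_j\rangle$ for $j=1,\dots,h-1$. For each $j$, select the two sets that contain $a_j$. For $j=1$, select the third set as well. These $2h-1$ sets are distinct, because $a_{j'}\in de(v_j)$ whenever $j'>j$. None of them contains $v_{h-1}$, so the formula has at least one more set. ∎

Theorems 1(b) and 2 settle the case of bounded degree.

**Corollary 1.** For fixed $\Delta$, every DAG with $n$ nodes, degree at most $\Delta$, and v-depth $h$ satisfies $L(\mathcal D)=\Theta(h+\log n)$.

The same argument identifies the exact worst case.

**Corollary 2.** For $n\ge5$, the maximum of $L(\mathcal D)$ over DAGs with $n$ nodes is $2n-2$. It is attained with in-degree two.

*Proof.* The intrinsic factorization gives the upper bound. For the lower bound, let $x_1$ and $x_2$ have no parents, let $pa(x_3)=\{x_1,x_2\}$, and let $pa(x_4)=\{x_3\}$. For $i\ge5$, let $pa(x_i)$ be $\{x_{i-1},x_1\}$ if $i$ is odd and $\{x_{i-1},x_2\}$ if $i$ is even.

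By Equation 3, the v-structure at $x_3$ gives three sets inside $\{x_1,x_2\}$. For $4\le i\le n-1$, the v-structure at $x_{i+1}$ gives two sets whose last variable is $x_i$. A further set contains $x_n$.

Finally, put $\theta_i=1-\eta_{x_i}$. The function $(1-\xi_{x_1})\theta_4=(1-\xi_{x_1})\xi_{x_4}\theta_5$ is not null by Equation 3, whereas $(1-\xi_{x_1})\theta_3$ is null. Since $\theta_4-\theta_3$ is the indicator that the last variable of a set is $x_3$, some member of $\mathcal F$ has last variable $x_3$. Since $\theta_4-\theta_3$ is null, there are at least two such members. The total is $3+2(n-4)+1+2=2n-2$. ∎

**Remark 2.** Positivity cannot be dropped from Theorem 1. Suppose that a formula characterizes the chain $x_1\to\dots\to x_n$, where $n\ge3$, among *all* jpds, with Equation 1 required at the configurations of positive probability. Copy one fair bit to the nodes of $P_i\cup Q_j$, where $P_i=\{x_1,\dots,x_i\}$ and $Q_j=\{x_j,\dots,x_n\}$, and keep the other nodes constant. This jpd factorizes exactly when $j\le i+1$. It satisfies the formula exactly when

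$$\sum_Su(S)\,\xi_{P_i}(S)\,\xi_{Q_j}(S)=0.$$

For $1\le i\le n-2$ and $3\le j\le n$, these sums therefore form a triangular matrix of rank $n-2$. Each member of $\mathcal F$ contributes rank at most one, and $U$ contributes nothing. Hence the length is at least $n-3$, against $\Theta(\log n)$ for positive jpds.

## 5. A TIGHT LOWER BOUND FOR BOUNDED IN-DEGREE

### 5.1. The Motivation

Theorem 2 shows that $\log m$ sets are needed to tell $m$ nonadjacent nodes apart. We want to charge this cost once for each of many groups of nodes. Membership in the sets of $\mathcal F$ is too weak a test for this purpose, since one set can split every group in half. We therefore derive a stronger separation requirement. We then build a DAG in which any one set contributes only a bounded number of bits toward it, summed over all groups.

**Definition 3.** A *tier* is a set $X$ of at least two pairwise nonadjacent nodes with the following property. For every pair $\{x,y\}\subseteq X$, there is a designated node $w_{xy}$ whose parents are $x$ and $y$ and which has no descendant in $X$.

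Given a tier $X$ and a set $S\subseteq U$, let $\Gamma(S)$ be the graph on $X$ in which $x$ and $y$ are joined when $\eta_{w_{xy}}(S)=1$. A *piece* is a connected component of the subgraph of $\Gamma(S)$ induced on $X-S$. For a piece $C$, let $N(C)$ be the set of its neighbors in $\Gamma(S)$ outside $C$. Call $C$ *dominant* if

$$|C|>|X-C-N(C)|.$$

Every other piece lies in $X-C-N(C)$. A dominant piece is therefore strictly larger than all the others, so there is at most one. Let $Z(S)$ be the union of the pieces that are not dominant.

**Lemma 6.** For any two nodes $a,b$ of a tier, there is an $S\in\mathcal F-\{\emptyset,U\}$ such that $Z(S)$ contains exactly one of them.

*Proof.* For disjoint $C,N\subseteq X$ with $C\ne\emptyset$, let $f_{C,N}(S)$ be the indicator that $C$ is a piece with $N(C)=N$. Let $R_C$ be the set of nodes $w_{xy}$ with a parent in $C$. Then

$$f_{C,N}=\sum_{R_1}\xi_C\prod_{y\in N}(1-\xi_y)\cdot\eta_{R_1}\prod_{w\in R_C-R_1}(1-\eta_w).$$

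Here the sum runs over the sets $R_1\subseteq R_C$ whose edges inside $C$ connect $C$ and whose parents outside $C$ are exactly the nodes of $N$. Every term in the expansion has the form $\pm\xi_W\eta_R$, with $C\subseteq W\subseteq C\cup N$ and $R_1\subseteq R\subseteq R_C$. Such a pair $(W,R)$ satisfies the conditions of Lemma 5. Hence $f_{C,N}$ is null.

Dominance depends only on the pair $(C,N)$. The two functions

$$g(S)=[a\in Z(S)],\qquad g'(S)=[a\text{ and }b\text{ lie in a dominant piece}]$$

are therefore sums of functions $f_{C,N}$, and so they are null.

Suppose that $Z(S)$ contains both or neither of $a,b$ for every $S\in\mathcal F$. If it contains both, then both lie outside $S$. If it contains neither, then both lie outside $S$ exactly when both lie in the dominant piece. Thus $\xi_a\xi_b=g+g'$ on $\mathcal F$, and $\xi_a\xi_b$ is null, contrary to Lemma 4. Finally, $Z(\emptyset)=X$ and $Z(U)=\emptyset$, so neither $\emptyset$ nor $U$ is the separating set. ∎

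### 5.2. The Construction

Let $m\ge9$ be a perfect square. The Margulis–Gabber–Galil graph on $m$ vertices is 8-regular, and its nontrivial eigenvalues have absolute value at most $5\sqrt2$ (Ref. 13, Section 8). Let $G$ be its sixth power, on the vertex set $\{1,\dots,m\}$. This is a connected $2^{18}$-regular multigraph. The nontrivial eigenvalues of its normalized adjacency matrix $K$ have absolute value at most $1/2$.

The *density* of a set of vertices is its size divided by $m$. If sets $P$ and $Q$ have densities $\alpha$ and $\beta$ and are at distance greater than $s$ in $G$, then

$$\alpha\beta\le4^{-s}(1-\alpha)(1-\beta).\tag{4}$$

Indeed, splitting the indicator vectors into their constant and orthogonal parts gives

$$0=\tfrac1m\mathbf 1_P^{\top}K^s\mathbf 1_Q\ge\alpha\beta-2^{-s}\sqrt{\alpha(1-\alpha)\beta(1-\beta)}.$$

For $T\ge1$, we build a DAG $\mathcal D(m,T)$ in two steps.

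1. For $t=1,\dots,T$, create the nodes $X_t=\{x_{t,1},\dots,x_{t,m}\}$. For each pair $\{i,j\}$, create a node $w_{t,ij}$ with parents $x_{t,i}$ and $x_{t,j}$.

2. For each $t\ge2$ and each $i$, list the nodes $w_{t-s,ij}$ such that $1\le s\le\min(t-1,m)$ and $j\ne i$ is within distance $s$ of $i$ in $G$. Make these nodes the leaves of a binary tree with root $x_{t,i}$ and new inner nodes, and direct its edges toward the root. Choose the tree so that a leaf with parameter $s$ has depth at most $21s-1$.

There are at most $2^{19s}$ leaves with parameter $s$, and $\sum_{s\ge1}2^{19s}2^{-(21s-1)}=2/3$. The trees in step 2 therefore exist by Kraft's inequality (Ref. 3). After suppressing nonroot nodes that have a single subtree, each tree has fewer new nodes than leaves, hence fewer than $m(m-1)$. Thus $\mathcal D(m,T)$ has at most $m^3T$ nodes, and its in-degree is two.

Assign rank $21t$ to $x_{t,i}$, rank $21t+1$ to $w_{t,ij}$, and rank $21t-d$ to an inner node of depth $d$ in the tree of $x_{t,i}$. Every edge increases the rank. It follows that the graph is acyclic, that its v-depth is at most $21T$, and that each $X_t$ is a tier.

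### 5.3. The Analysis

Write $\Gamma_t(S)$ and $Z_t(S)$ for the objects of Section 5.1 on the tier $X_t$, which we identify with $\{1,\dots,m\}$. Let $\zeta_t(S)$ be the density of $Z_t(S)$. We use the standard bound $H_2(q)\le2\sqrt{q(1-q)}$ for the binary entropy function.

**Lemma 7.** Every set $S$ of nodes satisfies $\sum_{t=1}^TH_2(\zeta_t(S))\le38$.

*Proof.* Fix $S$ and omit it from the notation. Let $A_t$ be the set of $i$ such that $x_{t,i}$ has a descendant in $S$, and let $\alpha_t$ be its density. The construction has two consequences.

(a) If $i\in A_{t+s}$ with $1\le s\le m$, then $\Gamma_t$ joins $i$ to every $j\ne i$ within distance $s$ in $G$.

(b) Both ends of every edge of $\Gamma_t$ lie in $A_t$.

Since $G$ is connected, every vertex has a neighbor other than itself. Taking $s=1$, we see that $A_t$ contains $A_{t+1}$ and all its neighbors. Apply Equation 4 to $A_{t+1}$ and the complement of $A_t$. For the odds $\rho_t=\alpha_t/(1-\alpha_t)\in[0,\infty]$, this gives $\rho_t\ge4\rho_{t+1}$.

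Let $\tau$ be the last index with $\alpha_\tau>1/2$, or $0$ if there is none. Then

$$\alpha_t\le4^{-(t-\tau-1)}\quad(t>\tau),\qquad 1-\alpha_t\le4^{-(\tau-t)}\quad(t\le\tau).\tag{5}$$

*Tiers with $t>\tau$.* A dominant piece $C$ would satisfy $|C\cup N(C)|>m/2$. Every node of $C\cup N(C)$ would then lie on an edge of $\Gamma_t$, and (b) would give $\alpha_t>1/2$. So there is no dominant piece, and $Z_t=X_t-S$. Since $X_t\cap S\subseteq A_t$, we have $1-\zeta_t\le\alpha_t$. By Equation 5, these tiers contribute at most $\sum_{j\ge0}2\cdot2^{-j}=4$.

*Tiers with $t\le\tau$.* Put $\sigma=\lfloor(\tau-t)/2\rfloor$. We claim that

$$\zeta_t\le6\cdot2^{-\sigma}.\tag{6}$$

This is trivial for $\sigma=0$. Otherwise, let $s=\min(\sigma,m)$ and $\varepsilon=2^{1-s}$. Equation 5 gives $1-\alpha_{t+s}\le4^{-s}$.

Let $(P,Q)$ be any cut of $\Gamma_t$. By (a), the sets $P\cap A_{t+s}$ and $Q$ are at distance greater than $s$ in $G$. By Equation 4, one of them has density at most $2^{-s}$. Hence

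$$\min(|P|,|Q|)\le(2^{-s}+4^{-s})m\le\varepsilon m.\tag{7}$$

Applying Equation 7 to the cut $(C,\,X_t-C-N(C))$ shows that every nondominant piece $C$ has at most $\varepsilon m$ nodes. If $|Z_t|>3\varepsilon m$, then some union $P$ of such pieces satisfies $\varepsilon m<|P|\le2\varepsilon m$, and the cut $(P,\,Z_t-P)$ violates Equation 7. Therefore $\zeta_t\le3\varepsilon=6\cdot2^{-s}$. If $s=\sigma$, this is Equation 6. If $s=m$, then $|Z_t|\le6m2^{-m}<1$, so $Z_t$ is empty and Equation 6 holds again.

Each value of $\sigma$ occurs for at most two tiers. These tiers thus contribute at most $4\sqrt6\sum_{\sigma\ge0}2^{-\sigma/2}<34$. ∎

We can now prove the main result. The first step of the proof is the classical entropy bound for separating systems (Ref. 14).

**Theorem 3.** For every perfect square $m\ge9$ and every $T\ge1$,

$$L(\mathcal D(m,T))\ge\frac{T\log m}{38}.$$

Consequently, for fixed $k\ge2$ and all $1\le h\le n$, the maximum of $L(\mathcal D)$ over DAGs with $n$ nodes, in-degree at most $k$, and v-depth at most $h$ is $\Theta\big(h\log(2n/h)\big)$.

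*Proof.* Take a characterizing formula of length $\ell$, and let $\mathcal F'=\mathcal F-\{\emptyset,U\}$, so that $|\mathcal F'|\le\ell$. Choose $x$ uniformly from $X_t$. By Lemma 6, the bits $[x\in Z_t(S)]$ for $S\in\mathcal F'$ determine $x$. Subadditivity of entropy gives

$$\log m\le\sum_{S\in\mathcal F'}H_2(\zeta_t(S)).$$

Summing over $t$ and applying Lemma 7 yields $T\log m\le38\ell$. The argument is unchanged if isolated nodes are added to the DAG.

For the second assertion, the upper bound is Theorem 1(a). If $h<21$, the lower bound follows from Theorem 2 applied to the DAG without edges. Otherwise, put $T=\lfloor h/21\rfloor\ge h/42$.

If $n\ge729T$, let $m$ be the largest perfect square with $m^3T\le n$. Then $m\ge9$ and $(2m)^3>n/T\ge2n/h$. Hence $\mathcal D(m,T)$, padded to $n$ nodes with isolated nodes, requires length $\Omega(h\log(2n/h))$.

If $n<729T$, then $n<35h$, and it suffices to obtain $\Omega(h)$. Take the DAG of Corollary 2 on $h$ nodes and pad it to $n$ nodes. Its v-depth lies between $h-2$ and $h$, so Theorem 2 gives length at least $2h-4$. ∎

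The bounds carry over to lists of independence statements.

**Corollary 3.** Let $r(\mathcal D)$ be the least number of conditional independence statements that define the model of $\mathcal D$ among positive jpds over all finite domains. The $\Theta$-estimates of Corollary 1 and Theorem 3 hold with $r(\mathcal D)+1$ in place of $L(\mathcal D)$.

*Proof.* Theorem 1 supplies the bases. Conversely, given a basis of $r$ statements, multiply the right side of $p(U)=p(U)$ by the $r$ corresponding fractions, as in Equation 2. By (F3), the resulting formula characterizes $\mathcal D$. Hence $L(\mathcal D)\le4r(\mathcal D)+1$. ∎

## 6. CONCLUSION

We have determined how far the intrinsic factorization of a sparse Bayesian network can be shortened for positive distributions. With bounded degree, the optimal length is $\Theta(h+\log n)$ for each DAG, so long chains of v-structures are the only obstacle to logarithmic length. With in-degree bounded by a fixed $k\ge2$, a logarithmic cost can be forced at every depth, and the worst case is $\Theta(h\log(2n/h))$. For some networks of in-degree two, the intrinsic factorization is already a shortest one.

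Two questions remain. We have not determined the optimal dependence on the degree bounds $k$ and $\Delta$. In addition, the proof of Theorem 3 uses variables with large domains in Lemma 5, whereas Theorem 2 and Corollary 2 need only binary variables. We do not know whether the lower bound of Theorem 3 holds for formulas that are required to be correct only on binary domains.
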